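# Sharp Rates for Learning under Non-Stationarity without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online statistical learning when the data distribution changes in an unknown way. Huang and Wang (2025) obtained regret bounds for this problem that are optimal up to logarithmic factors, using thresholds that depend on the loss class and the noise level. We close the logarithmic gaps and remove the thresholds. For strongly convex population losses, one algorithm with no tuning parameters attains the minimax regret up to a constant factor, for every horizon, dimension, batch size and amount of non-stationarity. For Lipschitz losses, the same algorithm is optimal up to a constant in fixed dimension. Its only remaining logarithm is in the dimension, and we show that it is necessary when the average regret is small. The algorithm aggregates lagged empirical minimizers on a dyadic tree. We also prove that the earlier window-selection rule, with large threshold constants, does lose a logarithmic factor.

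## 1 Introduction

Data collected over a long period rarely come from a single distribution. Old observations reduce the variance of an estimate but may bias it, and a learner seldom knows how fast they become obsolete.

As an example, consider forecasting a weekly demand whose mean drifts. A natural rule keeps past data until a test detects a change. The test is repeated every week, so its threshold must grow with time to prevent false alarms. A drift that stays just below the threshold is then never acted upon, although it costs more than necessary. Setting the threshold also requires knowing the noise level.

Huang and Wang (2025) developed this rule for general losses, under the name stability-based adaptive window selection (SAWS). Suppose that there are $N$ periods, $B$ samples per period and $d$ decision variables, and that the environment splits into $J$ nearly stationary segments. They proved regret bounds of order $J(1+d/B)$ for strongly convex population losses and $J+\sqrt{JNd/B}$ for Lipschitz ones, up to polylogarithmic factors. They deduced bounds in terms of the path variation $V$. They also asked how to avoid prior knowledge of the loss class, the smoothness and the noise level.

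We replace tests by averaging. Each dyadic block of time receives one decision, fitted on the data just before the block. These decisions are mixed along the tree of blocks. The price of using a block is then comparable to the estimation error already incurred on it, and no union bound over time is needed.

**Main contributions.**

1. (Sharp rates) We determine the minimax regret for strongly convex losses up to constants, jointly in $N,d,B$ and either $J$ or $V$. In terms of $J$ it is
$$J+\frac{Jd}{B}\log\Big(1+\frac{NB}{J(B+d)}\Big).$$
For Lipschitz losses our upper and lower bounds differ by at most $\sqrt{\log(ed)}$. They match up to a constant whenever the rate is below $N/\sqrt d$.

2. (No tuning) One algorithm attains all these bounds. It is not told the loss class, curvature, noise level, horizon, confidence level or amount of change.

3. (A general theory) The bounds follow from an oracle inequality that measures the deviations within a segment on average, rather than by their maximum.

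The table shows the case $d=B=1$ and $1\le V\le N$, at fixed confidence. The logarithms in the middle column are those produced by the proofs of Huang and Wang.

| Setting | Huang and Wang | This paper (minimax) |
|---|---|---|
| Strongly convex, segments | $J\log N\log(eN/J)$ | $J\log(eN/J)$ |
| Strongly convex, variation | $N^{1/3}V^{2/3}\log^2N$ | $N^{1/3}V^{2/3}$ |
| Lipschitz, segments | $\sqrt{JN\log N}$ | $\sqrt{JN}$ |
| Lipschitz, variation | $N^{2/3}V^{1/3}\sqrt{\log N}$ | $N^{2/3}V^{1/3}$ |

**Related works.** The closest later result is due to Gafni, Iyengar and Zeevi (2026). For a piecewise constant mean with known noise level, they prove an upper bound of order $J\log N$ and a lower bound of order $J\log(N/J)$. Theorem 4.1 closes this gap for means in a given bounded set. For means of bounded variation, Baby and Wang (2019) obtained $N^{1/3}V^{2/3}$ up to logarithms.

Online convex optimization treats adversarial losses, but for fast rates it requires curvature of each observed loss. The $N^{1/3}V^{2/3}$ bounds there also carry logarithms (Baby and Wang, 2021; Wang, Zhao and Zhou, 2026; Li et al., 2026). For instance, the factor is $\log^{4/3}N$ in Wang et al. (2026). For segments of lengths $n_j$, Yang et al. (2026) obtain switching regret $\sum_j\log^2n_j$ under strong convexity. Pasteris et al. (2024) obtain $\sum_j\sqrt{n_j}$ for bounded convex losses, with no logarithm. What is new in our Lipschitz result is therefore the treatment of non-convex and unbounded losses, the dependence on $d$ and $B$, and the use of the same algorithm as in the strongly convex case.

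Our method builds on several known ideas. The tree recursion is that of context tree and partition tree weighting (Willems et al., 1995; Veness et al., 2013). Level-dependent learning rates on such a tree appear in Pasteris et al. (2024), and competition with pruned trees is used for online regression by Liautaud et al. (2024). Adaptive dyadic approximation goes back to Birman and Solomjak (1967), and logarithm-free rates are classical in offline estimation (Donoho and Johnstone, 1998; Birgé and Massart, 2000). Our exponential-moment argument follows Zhang (2006), under a variant of the central condition of van Erven et al. (2015). The outer layer is regret matching (Hart and Mas-Colell, 2000). Adaptation by aggregating learning rates with a second-order bound is familiar from van Erven and Koolen (2016) and Koolen et al. (2016).

**Outline.** Section 2 states the problem and Section 3 the algorithm. Section 4 gives the regret bounds, and Section 5 the general theorem behind them. Section 6 contains the lower bounds, and Section 7 discusses limitations. Proofs are in the appendices.

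## 2 Problem Setup

We use the model of Huang and Wang (2025).

**Problem 2.1 (Online learning under non-stationarity).** A compact convex set $\Omega\subseteq\mathbb R^d$ of diameter $M$ and a loss $\ell(\theta,z)$ are given. The distributions $\mathcal P_1,\mathcal P_2,\dots$ are fixed and unknown. In period $n$, the learner picks $\theta_n\in\Omega$ and then sees $B$ samples $z_{n,1},\dots,z_{n,B}$ from $\mathcal P_n$. All samples are independent.

Write
$$F_n(\theta)=\mathbb E_{z\sim\mathcal P_n}\ell(\theta,z),\qquad f_n(\theta)=\frac1B\sum_{j=1}^B\ell(\theta,z_{n,j}).$$
Let $\theta_n^*$ minimize $F_n$, and let $E_n=F_n-F_n(\theta_n^*)$ be the excess risk. The dynamic regret is
$$\mathrm{Reg}_N=\sum_{n=1}^NE_n(\theta_n).$$
For an interval $K$ of periods, $f_K$ and $F_K$ denote the averages of $f_n$ and $F_n$ over $K$, and $\widehat\theta_K$ is a measurable minimizer of $f_K$.

**Notation.** Let $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. For a finitely supported distribution $\mu$, let $g(\mu)=\int g\,d\mu$. For $a\in\{1,2\}$, let $\|X\|_{\psi_a}=\sup_{k\ge1}k^{-1/a}(\mathbb E|X|^k)^{1/k}$. For a random vector, take the supremum of this norm over unit projections. The symbols $C,\lesssim,\asymp$ involve only the constants in the assumptions. **They never hide logarithms or dependence on $N,d,B$.**

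## 3 An Aggregation Principle for Adapting to Non-Stationarity

### 3.1 Aggregating Lagged Estimators on a Tree

A *block* is an interval $I=\{jm+1,\dots,(j+1)m\}$, where $m\in\{1,2,4,\dots\}$ and $j\ge1$. If $m\ge2$, its halves $I',I''$ are its *children*. Blocks with $j=1$ are *roots*, and they partition $\{2,3,\dots\}$. Let $I^-$ consist of the $\lceil m/2\rceil$ periods just before $I$. The *lagged estimator* of $I$ is $a_I=\widehat\theta_{I^-}$.

Fix a non-decreasing *temperature* $\tau:\{1,2,\dots\}\to(0,\infty)$ and write $\tau_I=\tau(|I|)$. Define
$$A_t(I)=\sum_{n\in I,\ n\le t}\Big[f_n(a_I)+\frac{\tau_I}{|I|}\Big].$$
For singletons, set $W_t(I)=A_t(I)$ and $w_t(I)=1$. For other blocks, set
$$e^{-W_t(I)/\tau_I}=\tfrac12e^{-A_t(I)/\tau_I}+\tfrac12e^{-[W_t(I')+W_t(I'')]/\tau_I},\qquad w_t(I)=\tfrac12e^{[W_t(I)-A_t(I)]/\tau_I}.\tag{1}$$
Note that $W_t(I)=0$ before $I$ begins.

**Algorithm 1 (Tree filter).** After observing $f_n$, $n\ge2$, start at the root containing $n$. At a block $I$, stop with probability $w_n(I)$, and otherwise move to the child containing $n$. Output the law $q_n$ of $a_I$ at the stopping block.

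### 3.2 Removing the Temperature

We run filters indexed by $i=(p,b)\in\{1,2\}\times\{1,2,\dots\}$, with temperatures and prior weights
$$\tau^{(i)}(m)=2^b\,m\,(Bm)^{-p/2},\qquad \pi_i=\frac1{2b(b+1)}.$$
The weights sum to one. Filter $i$ is *active* in the periods $n\ge2^b+2$, and it then proposes $\mu_{n,i}=q^{(i)}_{n-1}$.

**Algorithm 2 (Tree Aggregation of Lagged Estimators, TALE).** Set $S_{0,i}=0$ for all $i$. In period $n$:

1. Let $\mu_n$ be the mixture of the active proposals with weights proportional to $\pi_i(S_{n-1,i})_+$. If no weight is positive, let $\mu_n$ be a fixed point mass.
2. Draw $\theta_n\sim\mu_n$ and observe $f_n$.
3. Set $S_{n,i}=S_{n-1,i}+f_n(\mu_n)-f_n(\mu_{n,i})$, where $\mu_{n,i}=\mu_n$ for inactive $i$.

For convex losses one may play the mean of $\mu_n$ instead. The algorithm is then deterministic, and all guarantees persist.

### 3.3 Computational Cost

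All filters share the lagged estimators. Up to time $N$, TALE solves at most $2N$ empirical risk minimizations, of total sample size $O(NB\log N)$. Period $n$ also takes $O(\log n)$ evaluations of $f_n$ and $O(\log^2n)$ scalar operations. Different roots do not interact, so a newly activated filter need not replay the past.

## 4 Regret Analysis in Common Settings

The rates depend on an exponent $p\in\{1,2\}$ and a number $\nu>0$. Define
$$\phi(m)=\min\{1,\nu/m\}^{p/2},\qquad H(x)=\begin{cases}\nu\log\big(1+\frac{x}{1+\nu}\big),&p=2,\\[2pt] \min\{x,\sqrt{\nu x}\},&p=1.\end{cases}$$
The function $m\phi(m)$ is non-decreasing. The function $H$ is increasing and concave, with $0\le H(x)\le x$. Moreover,
$$n\phi(n)\le\sum_{k=1}^n\phi(k)\asymp H(n).\tag{2}$$
For $p=2$ this follows from $\phi(k)\asymp\nu/(\nu+k)$. Our two rates are
$$\Phi_N(J)=J+JH(N/J),\qquad \Psi_N(V)=\min\Big\{N,\ 1+V+H(N)+N\Big(\frac{\nu V}{N}\Big)^{p/3}\Big\}.$$

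The next definition is that of Huang and Wang, who use particular values of $c_0$.

**Definition 4.1 (Segmentation and path variation).** Fix a constant $c_0>0$ and a sequence $(x_n)$ in a normed space. Let $J_N$ be the least number of intervals partitioning $[N-1]$ such that each interval $K$ satisfies
$$\max_{n,t\in K}\|x_n-x_t\|\le c_0\sqrt{d/(B|K|)}.$$
Set $J_1=1$. Let $V_N=\sum_{n<N}\|x_{n+1}-x_n\|$.

### 4.1 Strongly Convex Population Losses

**Assumption S.** The loss is convex and continuously differentiable in $\theta$. Each $F_n$ is $\rho$-strongly convex and $L$-smooth, and $\theta_n^*$ is interior to $\Omega$. For all $n$, all $\theta$ and $z\sim\mathcal P_n$, we have $\|\nabla\ell(\theta,z)-\nabla F_n(\theta)\|_{\psi_1}\le\sigma$.

These are the assumptions of Huang and Wang, without their bound on the Lipschitz constant of $\nabla\ell$. They cover Gaussian mean estimation and the linear, logistic and robust regression examples of that paper.

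**Theorem 4.1 (Regret bound).** Let Assumption S hold. Take $p=2$, $\nu=d/B$ and $x_n=\theta_n^*$ with the Euclidean norm. Put $r_N=\min\{\Phi_N(J_N),\Psi_N(V_N)\}$. Then TALE satisfies $\mathbb E\,\mathrm{Reg}_N\le Cr_N$ for all $N$. For every $\alpha\in(0,1]$, with probability at least $1-\alpha$,
$$\mathrm{Reg}_N\le C\Big[r_N+\Big(1+\frac dB\Big)\log\frac e\alpha\Big]\qquad\text{for all }N.$$
The constant depends only on $M,\rho,L,\sigma,c_0$.

The leading variation term is $N^{1/3}(V_Nd/B)^{2/3}$, with no logarithm. The confidence level enters additively.

### 4.2 Lipschitz Population Losses

**Assumption L.** Each $F_n$ is $\lambda$-Lipschitz. For $z\sim\mathcal P_n$, the Lipschitz constant of $\ell(\cdot,z)$ has mean at most $\lambda\sqrt d$. For all $\theta,\theta'$,
$$\|\ell(\theta,z)-\ell(\theta',z)-F_n(\theta)+F_n(\theta')\|_{\psi_2}\le\sigma.$$

This is again the assumption of Huang and Wang. It does not require convexity.

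**Theorem 4.2 (Regret bound).** Let Assumption L hold. Take $p=1$, $\nu=d\log(ed)/B$ and $x_n=F_n$ with the supremum norm. Put $r_N=\min\{\Phi_N(J_N),\Psi_N(V_N)\}$. Then TALE satisfies $\mathbb E\,\mathrm{Reg}_N\le Cr_N$. For every $N$ and $\alpha\in(0,1]$, with probability at least $1-\alpha$,
$$\mathrm{Reg}_N\le C\big[r_N+(1+\sqrt{\nu N})\log(e/\alpha)\big].$$
The bound holds for all $N$ at once if $\log(e/\alpha)$ is replaced by $\log(e\log(eN)/\alpha)$. The constant depends only on $M,\lambda,\sigma,c_0$.

If the increments in Assumption L also have $\psi_1$-norm at most $\sigma\|\theta-\theta'\|_2$, all of this holds with $\nu=d/B$.

## 5 A General Theory of Aggregation under Non-Stationarity

### 5.1 Overview

The analysis has three steps. First, the tree filter competes with every pruning of the tree, at a cost of order $\tau_I$ per retained block. Second, we prune where the environment is nearly constant. Blocks shrink geometrically near a change, so a segment of length $n$ costs $H(n)$. This is its cost even when its endpoints are known. Third, regret matching finds a suitable temperature at an additive cost.

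The filter is evaluated against $F_n$ after it has seen $f_n$, and its output is used one period later. The delay is paid for once, through the drift. This allows temperatures that shrink with $B$, which gives the right dependence on the batch size.

### 5.2 An Oracle Inequality

Define the noise $\xi_n(\theta)=f_n(\theta)-f_n(\theta_n^*)-E_n(\theta)$.

**Assumption G.** There are $p\in\{1,2\}$, $\nu\ge1/B$, $\kappa\ge1$ and points $x_n$ of a metric space $(\mathcal X,\mathsf d)$ with $\mathsf d\le1$ such that the following hold.

- (a) (Drift) For all $n,t$, we have $E_n\le\kappa$ and $E_n\le\kappa[E_t+\mathsf d(x_n,x_t)^p]$ on $\Omega$.
- (b) (Estimation) For every interval $K$, the error $Z_K=F_K(\widehat\theta_K)-\min F_K$ satisfies $\|Z_K\|_{\psi_1}\le\kappa\phi(|K|)$.
- (c) (Noise) If $a\ge\kappa$ and $\tau(m)=am(Bm)^{-p/2}$, then for all $n,m,\theta$ and $|\gamma|\le1$,
$$\log\mathbb E\,e^{\gamma\xi_n(\theta)/\tau(m)}\le\gamma^2\Big(\frac{E_n(\theta)}{2\tau(m)}+\frac1m\Big).$$

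The second inequality in (a) is the $(\varepsilon,\delta)$-closeness of Huang and Wang, with $e^\varepsilon=\kappa$.

For a path $u\in\mathcal X^N$, let $n_1,n_2,\dots$ be the lengths of its constant pieces. Let $V(u)=\sum_{n<N}\mathsf d(u_n,u_{n+1})$. Define
$$\mathcal D(u)=\sum_{n\le N}\mathsf d(x_n,u_n)^p+\sum_{n<N}\mathsf d(u_n,u_{n+1})^p,$$
$$\mathcal C(u)=\min\Big\{\sum_jH(n_j),\ H(N)+N\Big(\frac{\nu V(u)}N\Big)^{p/3}\Big\}.$$
Finally, set
$$\mathfrak R_N=1+\inf_u[\mathcal D(u)+\mathcal C(u)],\qquad s_N=1+N\phi(N).$$

**Theorem 5.1 (Regret bound).** Under Assumption G, there is $C=C(\kappa)$ such that TALE satisfies $\mathbb E\,\mathrm{Reg}_N\le C\mathfrak R_N$ for all $N$. For every $s\ge1$ and $\alpha\in(0,1]$, with probability at least $1-\alpha$,
$$\mathrm{Reg}_N\le C[\mathfrak R_N+s\log(e/\alpha)]\qquad\text{for all }N\text{ with }s_N\le s.$$

**Example 5.1 (Rare spikes).** The freedom to choose $u$ can give a polynomial gain. Consider Gaussian mean estimation with $d=B=1$ and $N$ a large square. Let $\theta_n^*=N^{-1/4}$ at multiples of $\sqrt N$, and $\theta_n^*=0$ elsewhere. Then $J_N\gtrsim\sqrt N$ and $V_N\asymp N^{1/4}$, so both rates of Section 4 are at least of order $\sqrt N$. Taking $u\equiv0$ gives $\mathfrak R_N\lesssim\log N$.

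## 6 Minimax Lower Bounds and Adaptivity

For a family of instances, let $\mathfrak M_{\rm seg}(J)$ and $\mathfrak M_{\rm pv}(V)$ be the minimax expected regrets under the constraints $J_N\le J$ and $V_N\le V$. The algorithm may be randomized and may know $N$, $J$, $V$ and all constants.

### 6.1 Strongly Convex Population Losses

Let $\Omega$ be the unit ball, $\ell(\theta,z)=\frac12\|\theta-z\|_2^2$, and $\mathcal P_n=\mathcal N(\theta_n^*,I_d)$ with $\|\theta_n^*\|_2\le1/2$. Assumption S holds with universal constants.

**Theorem 6.1 (Lower bound).** Take $p=2$ and $\nu=d/B$. There is a universal $c>0$ such that for all $N,d,B$, all $J\in[N]$ and all $V\ge0$,
$$\mathfrak M_{\rm seg}(J)\ge c\,\Phi_N(J),\qquad \mathfrak M_{\rm pv}(V)\ge c\,\Psi_N(V).\tag{3}$$

Hence adaptation costs only a constant factor. The next result shows that the logarithms in the earlier bound are not all artifacts of the analysis.

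**Proposition 6.2 (Suboptimality of SAWS).** Let $d=B=1$. Run SAWS with its prescribed thresholds $C_\tau k^{-1}\log(\alpha^{-1}+1+n)$, for any $C_\tau\ge48$ and $\alpha\in(0,1]$. For all large $N$, there is an instance with $V_N\le2$ on which its regret is at least $\frac1{16}N^{1/3}\log^{2/3}N$ with probability at least $8/9$.

On the same instance, TALE has expected regret $O(N^{1/3})$.

### 6.2 Lipschitz Population Losses

Let $\Omega$ be the unit ball, and consider instances satisfying Assumption L with $\sigma=4$ and $\lambda=8$. The minimax regrets now include a supremum over the known loss $\ell$.

**Theorem 6.3 (Lower bound).** With $p=1$ and $\nu=d/B$, both inequalities in (3) hold for all parameters. Each also holds with $\nu=d\log(ed)/B$ whenever its rate, $\Phi_N(J)$ or $\Psi_N(V)$, is less than $N/\sqrt d$.

## 7 Discussions

Aggregating lagged estimators gives the minimax regret without prior knowledge of the environment or the loss class. Some questions remain.

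- For Lipschitz losses, a gap of at most $\sqrt{\log(ed)}$ is left when the rate is at least $N/\sqrt d$. We have also not optimized the dependence on $\alpha$.
- Unlike SAWS, TALE randomizes when the loss is non-convex, and it always stores a constant fraction of the past data.
- Our proofs use the independence of the samples. They do not show that the logarithms can be removed for adversarial losses.

## Appendix A. Proofs for Section 5

Fix $N\ge2$, as the case $N=1$ is trivial. Let $i_*=(p,b)$, where $b\ge1$ and $\kappa\le2^b\le2\kappa$. Write $\tau$ and $q_n$ for the temperature and output of this filter. Since $1/(Bm)\le\min\{1,\nu/m\}$,
$$\tau(m)\le2\kappa\,m\phi(m).\tag{4}$$
Let $\mathbb E_{n-1}$ denote expectation given the data before period $n$.

We write $X\preceq Y$ if $\|(X-Y)_+\|_{\psi_1}\lesssim s_N$. We use the following standard facts. If $\mathbb P(X>v(1+x))\le2e^{-x}$ for all $x\ge0$, then $\|X_+\|_{\psi_1}\lesssim v$. This applies in particular when $\mathbb Ee^{X/v}\le1$. Conversely, $|X|\lesssim\|X\|_{\psi_1}\log(e/\alpha)$ with probability at least $1-\alpha$.

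### A.1 Competing with a Pruning

A *pruning* $\mathcal T$ is built from the roots that meet $[N]$ by repeatedly splitting blocks. Splitting a block adds those of its children that meet $[N]$. The unsplit blocks form the set $\mathcal L$ of *leaves*. Their intersections with $[N]$ partition $\{2,\dots,N\}$.

**Lemma A.1.** For every deterministic pruning,
$$\sum_{n=2}^NE_n(q_n)\preceq3\sum_{I\in\mathcal L}\sum_{n\in I\cap[N]}E_n(a_I)+6\sum_{I\in\mathcal T}\tau_I.$$

*Proof.* Fix $2\le n\le N$. Let $\{n\}=I_0\subset\dots\subset I_h$ be the blocks containing $n$, so that $I_h$ is a root. Abbreviate $a_k=a_{I_k}$, $\tau_k=\tau(2^k)$, $w_k=w_n(I_k)$ and $w_k^-=w_{n-1}(I_k)$. Put
$$\Delta_k=W_n(I_k)-W_{n-1}(I_k),\qquad l_k=f_n(a_k)+2^{-k}\tau_k.$$
Only one child of $I_k$ changes in period $n$. So for $k\ge1$, (1) gives
$$w_k=w_k^-e^{(\Delta_k-l_k)/\tau_k},\qquad 1-w_k=(1-w_k^-)e^{(\Delta_k-\Delta_{k-1})/\tau_k}.\tag{5}$$
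Let $e_0=E_n(a_0)$ and $e_k=w_kE_n(a_k)+(1-w_k)e_{k-1}$, so that $e_h=E_n(q_n)$. Define
$$G_k=\tfrac12e_k-\Delta_k+f_n(\theta_n^*),$$
$$g_k=\tfrac12E_n(a_k)-l_k+f_n(\theta_n^*)=-\xi_n(a_k)-\tfrac12E_n(a_k)-2^{-k}\tau_k.$$
Then $G_0=g_0$. Convexity of the exponential and (5) yield
$$e^{G_k/\tau_k}\le w_k^-e^{g_k/\tau_k}+(1-w_k^-)e^{G_{k-1}/\tau_k}.$$

Both $a_k$ and $w_k^-$ are determined before period $n$. Assumption G(c) gives $\mathbb E_{n-1}e^{g_k/\tau_k}\le1$. By Jensen's inequality, a bound $\mathbb E_{n-1}e^{X/v}\le1$ remains true when $v$ increases. Since $\tau$ is non-decreasing, induction gives $\mathbb E_{n-1}e^{G_k/\tau_k}\le1$ for all $k$. As $2^h<N$, we get $\mathbb E_{n-1}e^{G_h/\tau(N)}\le1$.

Let $X$ be the sum of the variables $G_h$ over $n=2,\dots,N$. Then $\mathbb Ee^{X/\tau(N)}\le1$, and telescoping gives
$$\tfrac12\sum_{n=2}^NE_n(q_n)=\sum_{I\text{ root}}W_N(I)-\sum_{n=2}^Nf_n(\theta_n^*)+X.$$
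By (1), $W_N(I)\le\min\{A_N(I),W_N(I')+W_N(I'')\}+\tau_I$. Therefore
$$\sum_{I\text{ root}}W_N(I)\le\sum_{I\in\mathcal L}A_N(I)+\sum_{I\in\mathcal T}\tau_I.$$
Finally, let
$$X'=\sum_{I\in\mathcal L}\sum_{n\in I\cap[N]}\big[\xi_n(a_I)-\tfrac12E_n(a_I)-\tau_I/|I|\big].$$
By G(c) and Jensen's inequality again, $\mathbb Ee^{X'/\tau(N)}\le1$. Also,
$$\sum_{I\in\mathcal L}A_N(I)-\sum_{n=2}^Nf_n(\theta_n^*)\le\tfrac32\sum_{I\in\mathcal L}\sum_{n\in I\cap[N]}E_n(a_I)+2\sum_{I\in\mathcal L}\tau_I+X'.$$
Combine these bounds, and note that $\tau(N)\lesssim s_N$ by (4). ∎

### A.2 Choosing the Pruning

Fix a path $u$, and set $u_n=u_N$ for $n>N$. For a block $I$ of length $m$, let $\widetilde I$ consist of $I$ and the $m$ preceding periods. Let $\operatorname{osc}(I)$ be the diameter of $\{u_n:n\in\widetilde I\}$. Call $I$ *rough* if $m\ge2$ and $\operatorname{osc}(I)>\sqrt{\nu/m}$. Build $\mathcal T$ by splitting a block exactly when it is rough.

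**Lemma A.2 (Bounded overlap).** Each period lies in $I^-$ for at most three leaves $I$.

*Proof.* Distinct blocks of equal length have disjoint sets $I^-$. So it suffices to exclude $t\in I_1^-\cap I_2^-$ for leaves of lengths $m_1$ and $m_2\ge8m_1$.

In that case $t>m_2/2\ge4m_1$, so $I_1$ is not a root. Its parent $P$ is rough. The interval $\widetilde P$ contains $t$ and has length $4m_1\le m_2/2$. Every period within $m_2/2$ of $t$ lies in $\widetilde I_2$, so $\widetilde P\subseteq\widetilde I_2$. Hence $\operatorname{osc}(I_2)>\sqrt{\nu/(2m_1)}\ge\sqrt{\nu/m_2}$. Thus $I_2$ is rough, a contradiction. ∎

**Lemma A.3 (Size of the pruning).** $\sum_{I\in\mathcal T}|I|\phi(|I|)\lesssim\mathcal C(u)$.

*Proof.* Below, $m$ ranges over powers of two. Since $m\phi(m)\le2\sum_{m/2<k\le m}\phi(k)$, (2) gives
$$\sum_{m\le n}m\phi(m)\lesssim H(n).\tag{6}$$
So the roots contribute $O(H(N))$, and $H(N)\le\mathcal C(u)$ because $H$ is subadditive.

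Let $\beta_m$ count the rough blocks of length $m$ that meet $[N]$. Every non-root in $\mathcal T$ has such a parent, so it remains to bound $\sum_m\beta_mm\phi(m)$. Since $\mathsf d\le1$, we have $\beta_m=0$ for $m\le\nu$.

*Segments.* For the blocks counted by $\beta_m$, the left halves of the intervals $\widetilde I$ are disjoint subsets of $[N]$. The path is not constant on $\widetilde I$. So each point of such a half is at distance less than $2m$ from an endpoint of its own constant piece. Thus $m\beta_m\le\sum_j\min\{n_j,4m\}$. By (2), (6) and the geometric decay of $\phi(m)$ for $m>\nu$,
$$\sum_{m>\nu}\phi(m)\min\{n,4m\}\le4\sum_{m\le n}m\phi(m)+n\sum_{m>\max\{n,\nu\}}\phi(m)\lesssim H(n).$$
This gives the bound $\sum_jH(n_j)$.

*Variation.* Let $V=V(u)$. If $V=0$, no block is rough. Otherwise, note that each step of $u$ lies in at most two intervals $\widetilde I$ of a given length. So $\beta_m\le\min\{N/m,\,2V\sqrt{m/\nu}\}$, and
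$$\beta_mm\phi(m)\le\min\big\{N\nu^{p/2}m^{-p/2},\ 2V\nu^{(p-1)/2}m^{(3-p)/2}\big\}.$$
Use the first bound for $m>m_*=\nu^{1/3}(N/V)^{2/3}$ and the second for $m\le m_*$. Both sums are geometric. Each is $O(N(\nu/m_*)^{p/2})=O(N(\nu V/N)^{p/3})$. ∎

**Lemma A.4.** $\sum_{n=2}^NE_n(q_n)\preceq C[\mathcal D(u)+\mathcal C(u)]$.

*Proof.* Let $I$ be a leaf and $n\in I\cap[N]$. Write $\operatorname{avg}$ for the average over $t\in I^-$. By the definition of $Z_{I^-}$ and G(a),
$$\operatorname{avg}E_t(a_I)\le Z_{I^-}+\operatorname{avg}E_t(\theta_n^*)\le Z_{I^-}+\kappa\operatorname{avg}\mathsf d(x_n,x_t)^p.$$
A second use of G(a) gives $E_n(a_I)\lesssim Z_{I^-}+\operatorname{avg}\mathsf d(x_n,x_t)^p$.

Put $\delta_n=\mathsf d(x_n,u_n)^p$. Then $\mathsf d(x_n,x_t)^p\le3[\delta_n+\delta_t+\operatorname{osc}(I)^p]$. Since $|I|\le2|I^-|$,
$$\sum_{n\in I\cap[N]}E_n(a_I)\lesssim|I|Z_{I^-}+\sum_{n\in I\cap[N]}\delta_n+\sum_{t\in I^-}\delta_t+|I|\operatorname{osc}(I)^p.$$
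For $I=\{n\}$, the last term is $\mathsf d(u_{n-1},u_n)^p$. For any other leaf it is at most $|I|\phi(|I|)$. By Lemmas A.2 and A.3, the last three terms sum to $O(\mathcal D(u)+\mathcal C(u))$ over the leaves.

It remains to sum $X_I=|I|Z_{I^-}$. By G(b),
$$\|X_I\|_{\psi_1}\le v_I:=2\kappa|I|\phi(|I|)\le2\kappa s_N.$$
Let $\eta=1/(4e\kappa s_N)$. Expanding the exponential and using $k^k\le e^kk!$ gives
$$\mathbb Ee^{\eta X_I}\le\sum_{k\ge0}(e\eta v_I)^k\le e^{2e\eta v_I}.$$
By Lemma A.2, greedy coloring in order of left endpoints divides the intervals $I^-$ into three families of disjoint intervals. Within a family the $X_I$ are independent, so $\mathbb E\exp(\eta\sum(X_I-2ev_I))\le1$. Hence $\sum_{\mathcal L}X_I\preceq2e\sum_{\mathcal L}v_I\lesssim\mathcal C(u)$.

Now apply Lemma A.1, bounding $\sum_{\mathcal T}\tau_I$ by (4) and Lemma A.3. ∎

### A.3 Adapting to the Temperature

**Lemma A.5.** Let $\mu_n$ be any finitely supported distributions, each determined by the data before period $n$. Put $R_t=\sum_{n\le t}E_n(\mu_n)$ and $y_n=f_n(\mu_n)-f_n(\theta_n^*)$. For each $\epsilon\in(0,1]$ there is a random variable $Y\ge0$, with $\|Y\|_{\psi_1}\lesssim s_N/\epsilon$, such that for all $t\le N$,
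$$\Big|\sum_{n\le t}y_n-R_t\Big|\le\tfrac12R_t+Y,\qquad\Big(\sum_{n\le t}y_n^2\Big)^{1/2}\le2\epsilon R_t+Y.$$

*Proof.* By Hölder's inequality, G(c) extends from points to mixtures. Let $\zeta_n=\xi_n(\mu_n)=y_n-E_n(\mu_n)$. For fixed signs $\omega\in\{\pm1\}^N$, the process
$$\exp\Big(\frac{\epsilon}{\tau(N)}\Big[\sum_{n\le t}\omega_n\zeta_n-\frac\epsilon2R_t\Big]-\frac tN\Big)$$
is therefore a supermartingale. Define
$$Y_\omega=\max_{0\le t\le N}\Big(\Big|\sum_{n\le t}\omega_n\zeta_n\Big|-\frac\epsilon2R_t\Big).$$
Ville's inequality, applied to $\omega$ and $-\omega$, gives $\mathbb P(Y_\omega>\tau(N)(1+x)/\epsilon)\le2e^{-x}$. So $\|Y_\omega\|_{\psi_1}\lesssim s_N/\epsilon$. The same bound holds for the average $\overline Y$ of $Y_\omega$ over all signs.

Khintchine's inequality bounds $(\sum_{n\le t}\zeta_n^2)^{1/2}$ by twice the average of $|\sum_{n\le t}\omega_n\zeta_n|$ over signs, and hence by $\epsilon R_t+2\overline Y$. Also,
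$$\Big(\sum_{n\le t}E_n(\mu_n)^2\Big)^{1/2}\le\sqrt{\kappa R_t}\le\epsilon R_t+\kappa/\epsilon.$$
Take $Y=Y_{(1,\dots,1)}+2\overline Y+\kappa/\epsilon$. ∎

**Lemma A.6.** In Algorithm 2, let $R=\sum_{n\le N}E_n(\mu_n)$ and $R^*=\sum_{n\le N}E_n(\mu_{n,i_*})$. Then $R\preceq6R^*$.

*Proof.* Let $r_{n,i}=S_{n,i}-S_{n-1,i}$. The choice of $\mu_n$ ensures $\sum_i\pi_i(S_{n-1,i})_+r_{n,i}=0$. For real $S,r$,
$$(S+r)_+^2\le S_+^2+2S_+r+r^2\,\mathbf 1\{\max(S,S+r)>0\}.$$
Let $T_i$ be the last $n\le N$ with $\max(S_{n-1,i},S_{n,i})>0$, or $0$ if there is none. Summing over $n$ and $i$ gives
$$\pi_{i_*}(S_{N,i_*})_+^2\le\sum_i\pi_i\sum_{n\le T_i}r_{n,i}^2.\tag{7}$$

Apply Lemma A.5 with $\epsilon=\sqrt{\pi_{i_*}}/32$ to $(\mu_n)$ and to each $(\mu_{n,i})$. Call the resulting variables $Y$ and $Y_i$. Whenever $S_{t,i}>0$, the first inequality of that lemma gives
$$\tfrac12\sum_{n\le t}E_n(\mu_{n,i})-Y_i\le\tfrac32R+Y.$$
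If $T_i>0$, this applies at $t=T_i$ or $t=T_i-1$. So in all cases
$$\sum_{n\le T_i}E_n(\mu_{n,i})\le3R+2Y+2Y_i+\kappa.$$
The second inequality of the lemma now yields
$$\Big(\sum_{n\le T_i}r_{n,i}^2\Big)^{1/2}\le8\epsilon R+5Y+5Y_i+2\kappa.$$

Let $Z^2=\sum_i\pi_i(5Y+5Y_i+2\kappa)^2$ with $Z\ge0$. Minkowski's inequality in $L^{k/2}$, for $k\ge2$, gives $\|Z\|_{\psi_1}\lesssim s_N/\epsilon$. By (7), $S_{N,i_*}\le R/4+Z/\sqrt{\pi_{i_*}}$. Consequently,
$$\tfrac12R-Y\le\tfrac32R^*+Y_{i_*}+S_{N,i_*}\le\tfrac32R^*+Y_{i_*}+\tfrac14R+Z/\sqrt{\pi_{i_*}}.$$
The claim follows, since $\pi_{i_*}$ depends only on $\kappa$. ∎

### A.4 Proof of Theorem 5.1

Filter $i_*$ is inactive for at most $2\kappa+1$ periods. By G(a),
$$R^*\le\kappa(2\kappa+1)+\kappa\sum_{n=2}^{N-1}\big[E_n(q_n)+\mathsf d(x_n,x_{n+1})^p\big].$$
The drift terms sum to $O(\mathcal D(u))$ for every $u$. Choose $u$ nearly optimal. Lemmas A.4 and A.6 give $R\preceq C\mathfrak R_N$.

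Given the data, the draws $\theta_n$ are independent and $0\le E_n(\theta_n)\le\kappa$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{(\mathrm{Reg}_N-2R)/\kappa}\le1$. If the loss is convex and means are played, then $\mathrm{Reg}_N\le R$ directly. In either case,
$$\mathrm{Reg}_N\preceq C\mathfrak R_N.\tag{8}$$
As $\mathfrak R_N\ge1+H(N)\gtrsim s_N$, the expectation bound follows.

For the uniform bound and each $k\ge0$, let $N_k$ be the largest $N$ with $s_N\le s$ and $\mathfrak R_N\le2^ks$, if one exists. There are finitely many such $N$ because $H$ is unbounded. Apply (8) at $N_k$ with failure probability $\alpha2^{-k-1}$. With probability at least $1-\alpha$,
$$\mathrm{Reg}_{N_k}\lesssim2^ks+s\log(e/\alpha)\qquad\text{for all }k.$$
Given $N$ with $s_N\le s$, take the least $k$ with $\mathfrak R_N\le2^ks$. Then $\mathrm{Reg}_N\le\mathrm{Reg}_{N_k}$ and $2^ks\le s+2\mathfrak R_N$. ∎

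## Appendix B. Proofs for Section 4

We verify Assumption G with $\mathsf d(x,x')=\min\{1,\|x-x'\|\}$. For $z\sim\mathcal P_n$, write
$$X(\theta,\theta')=\ell(\theta,z)-\ell(\theta',z)-F_n(\theta)+F_n(\theta').$$
For an interval $K$, put $\bar n=B|K|$ and $g=f_K-F_K$.

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the following form. Suppose that $X_1,\dots,X_{\bar n}$ are independent and centered, with $\mathbb E|X_i|^l\le w^2(lv)^l$ for all integers $l\ge2$. Then, with probability at least $1-2e^{-y}$,
$$\Big|\frac1{\bar n}\sum_iX_i\Big|\le Cv\Big(w\sqrt{\frac y{\bar n}}+\frac y{\bar n}\Big).\tag{9}$$
We also use that a centered $X$ satisfies $\log\mathbb Ee^{tX}\le Ct^2\|X\|_{\psi_2}^2$ for all $t$, and $\log\mathbb Ee^{tX}\le Ct^2\|X\|_{\psi_1}^2$ for $|t|\le c/\|X\|_{\psi_1}$ (Vershynin, 2010, Lemmas 5.5 and 5.15).

### B.1 The Strongly Convex Case

*Drift.* We have $\frac\rho2\|\theta-\theta_n^*\|_2^2\le E_n(\theta)\le\frac L2\|\theta-\theta_n^*\|_2^2$. Thus $E_n\le LM^2$ and $E_n\le\frac{2L}\rho E_t+L\|\theta_n^*-\theta_t^*\|_2^2$. This gives G(a), and also $Z_K\le LM^2$.

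*Noise.* Integrating the gradient along a segment gives $\|X(\theta,\theta')\|_{\psi_1}\le\sigma\|\theta-\theta'\|_2$. Here $\tau=a/B$. For $a\ge C\sigma M$ and $|\gamma|\le1$,
$$\log\mathbb Ee^{\gamma\xi_n(\theta)/\tau}\le\frac{CB\gamma^2\sigma^2\|\theta-\theta_n^*\|_2^2}{a^2}\le\gamma^2\,\frac{2C\sigma^2}{\rho a}\cdot\frac{E_n(\theta)}\tau.$$
So G(c) holds for large $\kappa$.

*Estimation.* Let $\bar\theta$ minimize $F_K$. Take $x\ge1$ with $\eta:=\sqrt{dx/\bar n}\le1$. Fix $r>0$ and let $T=\{\theta\in\Omega:\|\theta-\bar\theta\|_2\le r\}$. Let $T_0=\{\bar\theta\}$. For $k\ge1$, let $T_k$ be an $r2^{-k}$-net of $T$ of size at most $(3\cdot2^k)^d$. Link each point of $T_k$ to a nearest point of $T_{k-1}$.

Apply (9) to every link, with $w=1$, $v=\sigma r2^{1-k}$ and $y=C(kd+x)$. A union bound, summation over $k$ and the continuity of $g$ show that, with probability at least $1-e^{-x}$,
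$$\sup_{\theta\in T}|g(\theta)-g(\bar\theta)|\le C_1\sigma r\eta,\tag{10}$$
where $C_1$ is universal.

Choose $r=4C_1\sigma\eta/\rho$. On this event, any $\theta\in\Omega$ at distance exactly $r$ from $\bar\theta$ satisfies
$$f_K(\theta)-f_K(\bar\theta)\ge\rho r^2/2-\rho r^2/4>0.$$
Convexity of $f_K$ forces $\widehat\theta_K\in T$. Hence $Z_K\le C_1\sigma r\eta\lesssim dx/\bar n$. For $\eta>1$ this bound holds because $Z_K$ is bounded. So $\|Z_K\|_{\psi_1}\lesssim\min\{1,d/\bar n\}$, which is G(b).

### B.2 The Lipschitz Case

*Drift and noise.* We have $E_n\le\lambda M$ and $E_n\le E_t+2\|F_n-F_t\|_\infty$, which give G(a). Here $\tau(m)=a\sqrt{m/B}$, so
$$\log\mathbb Ee^{\gamma\xi_n(\theta)/\tau(m)}\le C\gamma^2\sigma^2/(a^2m).$$
This gives G(c) for large $\kappa$.

*Estimation.* Let $D=d\log(ed)$ and $\eta=\sqrt{D/\bar n}$. We show that $Z_K\lesssim x\eta$ with probability at least $1-2e^{-x}$, for every $x\ge1$. Together with $Z_K\le\lambda M$, this implies G(b). We may assume $x\eta\le1$.

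Let $T_0=\{\theta_0\}$ for any $\theta_0\in\Omega$. For $k\ge1$, let $T_k$ be an $M2^{-k}/\sqrt d$-net of $\Omega$ with $\log|T_k|\le CkD$. Link consecutive nets as before. The increment $X$ of a link at level $k$ satisfies $\mathbb E|X|\le C2^{-k}$. For $k=1$ this follows from the $\psi_2$ bound, and for $k\ge2$ from the mean Lipschitz bound. By the Cauchy–Schwarz inequality,
$$\mathbb E|X|^l\le(\mathbb E|X|)^{1/2}(\mathbb E|X|^{2l-1})^{1/2}\le2^{-k/2}(Cl)^l.$$

Apply (9) with $w=2^{-k/4}$, $v=C$ and $y=C(kD+x)$, down to level $k_*=\lceil\log_2(e^x/\eta)\rceil$. With probability at least $1-e^{-x}$,
$$\max_{T_{k_*}}|g-g(\theta_0)|\lesssim\sum_{k\le k_*}\Big(2^{-k/4}\sqrt{\frac{kD+x}{\bar n}}+\frac{kD+x}{\bar n}\Big)\lesssim\sqrt x\,\eta+\Big(x+\log\frac1\eta\Big)^2\eta^2\lesssim x\eta.$$
By Markov's inequality, $g$ is $2\lambda\sqrt d\,e^x$-Lipschitz with probability at least $1-e^{-x}$. Passing from $T_{k_*}$ to $\Omega$ then adds at most $2\lambda M\eta$. The claim follows from $Z_K\le2\sup_\Omega|g-g(\theta_0)|$.

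Under the extra increment condition of Theorem 4.2, the proof of (10) applies with $r=M$. It gives G(b) with $\nu=d/B$.

### B.3 Proofs of Theorems 4.1 and 4.2

Taking $u=x$ gives $\mathfrak R_N\lesssim\Psi_N(V_N)$, since $\mathsf d^p\le\mathsf d\le1$ and $H(n)\le n$.

Next take a segmentation as in Definition 4.1. On each segment $K$, let $u$ equal one of the points $x_n$, $n\in K$. Set $u_N=u_{N-1}$. Since $d/B\le\nu$,
$$\sum_{n\in K}\mathsf d(x_n,u_n)^p\lesssim|K|\phi(|K|)\lesssim H(|K|).$$
The jumps and the last period add at most $J_N$ to $\mathcal D(u)$. Concavity of $H$ gives $\mathfrak R_N\lesssim\Phi_N(J_N)$.

Now apply Theorem 5.1. For $p=2$, take $s=1+\nu$, which covers every $N$. For $p=1$, take $s=1+\sqrt{\nu N}$. For the uniform version, use $s=1+\sqrt{\nu2^l}$ and failure probability $\alpha/(l(l+1))$ on each range $2^{l-1}\le N<2^l$. ∎

## Appendix C. Proofs for Section 6

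### C.1 Hard Instances

We first establish the following claim in both settings.

**Claim $(K,m,\epsilon)$.** Let $K,m$ be positive integers with $Km\le N$, and let $\epsilon\in(0,1]$ satisfy $(m-1)\epsilon^2\le\nu$. There is a prior on sequences with at most $K$ constant pieces, and jumps of size at most $\epsilon/2$, under which every algorithm has expected regret $\gtrsim Km\epsilon^p$. In the Lipschitz case with $\nu=d\log(ed)/B$, we also require $m=1$ or $\epsilon\le d^{-1/2}$.

In both constructions, a parameter is drawn independently for each of $K$ consecutive runs of length $m$. The last parameter is kept until period $N$. Data from earlier runs carry no information about the current one.

*Gaussian means.* Draw independent coordinates with density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$, where $a=\epsilon/(4\sqrt d)$. This density has Fisher information $\pi^2/a^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a coordinate from below by the reciprocal of the sum of the sample and prior informations. After $k$ periods of a run, this bound is $(Bk+\pi^2/a^2)^{-1}$. So the expected regret is at least
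$$\frac K2\sum_{k=0}^{m-1}\Big(\frac k\nu+\frac{16\pi^2}{\epsilon^2}\Big)^{-1}.\tag{11}$$
This proves the claim. Note that (11) does not need $(m-1)\epsilon^2\le\nu$.

*Lipschitz losses.* Let $r=1/8$ if $\nu=d/B$ or $m=1$. Otherwise let $r=1/(8\sqrt d)$. Choose a maximal $2r$-separated set $v_1,\dots,v_Q$ in the unit ball, so that $Q\ge(2r)^{-d}\ge4$. For $z\in\{\pm1\}^Q$, define
$$\ell(\theta,z)=-\sum_{j=1}^Qz_j\big(1-\|\theta-v_j\|_2/r\big)_+.$$
Draw $j_*$ uniformly from $[Q]$. Let the coordinates of $z$ be independent, with mean $\epsilon/4$ at $j_*$ and mean zero elsewhere.

The bumps do not overlap. Hence $|\ell|\le1$, the loss is $8\sqrt d$-Lipschitz, and $F_n$ has Lipschitz constant $\epsilon/(4r)\le2$. So Assumption L holds. Jumps have supremum norm at most $\epsilon/4$.

Each sample has Kullback–Leibler divergence at most $\epsilon^2/16$ from the uniform law. The information about $j_*$ available for any decision in the run is therefore at most $(m-1)B\epsilon^2/16$. This is at most $\frac18\log Q$, because $\log Q\ge B\nu/2$ when $m\ge2$. By Fano's inequality, $\|\theta_n-v_{j_*}\|_2<r$ with probability at most $\frac18+\frac{\log2}{\log Q}\le\frac58$. Otherwise the excess risk is $\epsilon/4$. This proves the claim.

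### C.2 Proofs of Theorems 6.1 and 6.3

*Segments.* For $p=2$, use (11) with $K=J$, $m=\lfloor N/J\rfloor$ and $\epsilon=1$. By (2), the regret is $\gtrsim J(1+H(m))\gtrsim\Phi_N(J)$. For $p=1$, use the claim with $(J,1,1)$ and with $(J,\lfloor N/J\rfloor,\min\{1,\sqrt{\nu J/N}\})$. These give the two terms of $\Phi_N(J)$.

*Variation.* The case $J=1$ uses constant sequences and gives $1+H(N)$. The claim with $(\min\{N,1+\lfloor V\rfloor\},1,1)$ gives $\min\{N,V\}$. It remains to obtain $N\epsilon^p$ for $\epsilon=\min\{1,(\nu V/N)^{1/3}\}$.

- If $\epsilon^2\le\nu/N$, then $N\epsilon^p\le N\phi(N)\lesssim H(N)$.
- If $\epsilon^2>\nu$, then $N\epsilon^3\le\nu V$ gives $N\epsilon^p\le N\epsilon\le\min\{N,V\}$.
- Otherwise, use the claim with $m=\lfloor\nu/\epsilon^2\rfloor\in[N]$ and $K=\lfloor N/m\rfloor$. The variation is at most $K\epsilon/2\le N\epsilon^3/\nu\le V$, and $Km\ge N/2$.

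In the second part of Theorem 6.3, the bound on the rate ensures that $\epsilon\le d^{-1/2}$ in every use of the claim with $m\ge2$. ∎

### C.3 Proof of Proposition 6.2

In period $n$, SAWS considers a set of look-back windows. The longest is one period longer than the window chosen previously, starting from length one at $n=2$. A window of length $k$ passes if, for each candidate length $i\le k$, its empirical minimizer has empirical excess loss at most $C_\tau i^{-1}\log(\alpha^{-1}+1+n)$ on the last $i$ periods. SAWS uses the longest window that passes.

Let $h=(\log N/N)^{1/3}$ and $m=\lceil hN\rceil$. Set $\theta_n^*=0$ for $n\le N/2$. Afterwards, alternate between $h$ and $-h$ in runs of length $m$. Then $V_N\le h+hN/m\le2$.

Let $\bar z_{n,k}$ be the average of the $k$ observations before period $n$. Its mean is zero for $n\le N/2$. For $n>N/2$ and $N$ large,
$$(\mathbb E\bar z_{n,k})^2\le h^2\min\{1,m/k\}^2\le h^2m/k\le4\log(n+2)/k.$$
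Its squared deviation from the mean exceeds $8\log(n+2)/k$ with probability at most $2(n+2)^{-4}$. These probabilities sum to at most $1/9$. So with probability at least $8/9$,
$$\bar z_{n,k}^2\le24\log(n+2)/k\qquad\text{for all }k<n\le N.$$

The empirical minimizer is $\bar z_{n,k}$ clipped to $[-1,1]$. On this event, each test statistic is at most $\bar z_{n,k}^2+\bar z_{n,i}^2\le48\log(n+2)/i$. Every window passes, so SAWS always uses the whole history. For $n>N/2$ and $N$ large, this gives $|\theta_n|\le|\bar z_{n,n-1}|\le h/2$. Each such period costs at least $h^2/8$, and the regret is at least $Nh^2/16$. ∎
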